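\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\CI}{\mathrm{CI}^{\mathrm{HS}}_{N,\alpha}}
\title{On Exact Coverage and Efficiency of Split Likelihood Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence sets based on split likelihood ratios are often very conservative. The remedy of Takatsu (2025) aims at exact asymptotic coverage under misspecification. It requires a consistent initial estimator, a Hessian estimator and a product-rate condition that restricts the dimension $d$. We remove all three requirements. A vote over balanced half-sample splits is uniformly exact in every dimension, assuming only that the score has mean zero and that its one-dimensional projections satisfy a Lindeberg condition. When $d=o(N)$, where $N$ is the sample size, the same Lindeberg condition makes the set efficient: it excludes each parameter value with the probability achieved by the full-sample chi-squared test in the Gaussian experiment with known covariance. We prove a matching local minimax bound around every distribution whose score has bounded kurtosis, and show that no method is uniformly efficient unless $d=o(N)$. Thus the dimension places no limit on exactness, and a sharp limit on efficiency.
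\end{abstract}
\noindent\textit{Keywords---} Universal Inference, Model Misspecification, Berry--Esseen Bound, Balanced Half-samples, Local Minimaxity

\section{Introduction}
Sample splitting makes likelihood ratios usable when their limiting distributions are unknown. Let $Z_1,\dots,Z_N$ be independent and identically distributed (IID) with law $G$, and let $\{p_\theta:\theta\in\Theta\subseteq\R^d\}$ be a working model. \emph{Universal inference} (Wasserman et al., 2020) computes an estimator $\widehat\theta_1$ from one part $D_1$ of the sample. It retains $\theta$ when the log-likelihood ratio of $\widehat\theta_1$ to $\theta$ on the other part $D_2$ is at most $\log(1/\alpha)$. The resulting set is valid in finite samples if the model is correct. It is also conservative (Strieder and Drton, 2022; Dunn et al., 2023), and under misspecification it can undercover the Kullback--Leibler (KL) projection $\theta_G$ (Park et al., 2023).

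Takatsu (2025) quantified both effects and proposed the studentized and bias-corrected set
\begin{equation}\label{eq:bc}
\bigg\{\theta:\ \frac1n\sum_{i\in D_2}\log\frac{p_{\widehat\theta_1}(Z_i)}{p_\theta(Z_i)}+\frac12(\widehat\theta_1-\theta)^\top\widehat V(\widehat\theta_1-\theta)\le \frac{z_\alpha\widehat\sigma_\theta}{\sqrt n}\bigg\}.
\end{equation}
Here $n=|D_2|$, $\widehat V$ estimates the Hessian $V_G$ of the KL divergence, and $\widehat\sigma_\theta^2$ is the sample variance of the summands. The main result of that paper, Theorem~2, states that the coverage of \eqref{eq:bc} tends to $1-\alpha$ uniformly. It assumes a uniform Lindeberg condition, quadratic mean differentiability, a quadratic expansion of the KL divergence, higher moments of the log-likelihood ratio, and consistency of $\widehat\theta_1$. It also assumes that the product of the errors of $\widehat\theta_1$ and $\widehat V$ is $o_P(n^{-1/2})$. The last condition typically forces $d=o(n)$, and the paper suggests that some dependence on the dimension is likely unavoidable. We show that it can be avoided. We also determine when exactness can be combined with full efficiency.

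Several lines of work bear on these questions. Takatsu and Kuchibhotla (2025) obtain validity in every dimension for general optimization problems, and discuss contraction of the initial estimator and curvature estimation as ways to reduce conservativeness. For a mean vector, the single-split test of Kim and Ramdas (2024) is asymptotically exact in every dimension, but loses a factor $\sqrt2$ in its standardized signal in high dimensions. Without splitting, the likelihood bootstrap of Spokoiny and Zhilova (2015) is justified when $d^3/N$ is small. The self-normalized sets of Chang and Kuchibhotla (2024) are valid under fourth moments for $d=o(N)$ up to logarithmic factors.

Our construction uses classical ingredients. These are the subsample principle of Hartigan (1969), the balanced half-samples of McCarthy (1969), and sign changes of scores or of block statistics (Cs\'aji et al., 2015; Canay et al., 2017; Hemerik et al., 2020). Koning and Hemerik (2024) observed that orthogonal sign patterns reproduce a Monte Carlo test with known variance for normal data. Zinovev (2026) studies sign-flip regions for a high-dimensional mean under symmetry. The results closest to our first theorem are those of Wang and Xu (2019, 2022), who calibrate sum-of-squares tests for means by sign changes. Their 2022 paper proves asymptotic exactness for arbitrary covariances under a uniform fourth-moment condition, with the local power of the unweighted Euclidean statistic.

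The contributions are as follows. (1) We prove uniform exactness in every dimension under the Lindeberg condition alone, with a dimension-free Berry--Esseen bound. The argument extends to mixing sequences. (2) Under the same condition, we find the limiting coverage probability of \emph{every} parameter value when $d=o(N)$. Nothing is lost to splitting or to covariance estimation. (3) We show that this coverage function is locally minimax and that $d=o(N)$ is necessary for attaining it. (4) Under a linearization condition, the set itself is asymptotically the oracle Wald ellipsoid. We also show that the exactness of \eqref{eq:bc} needs an assumption beyond those stated for it (Remark~\ref{rem:gap}).

\section{Definitions and Main Claims}
Fix $\alpha\in(0,1)$. The dimension, the model and all classes of distributions may depend on $N$. Let $s_\theta=\nabla_\theta\log p_\theta$ be the score. Our proofs use only that $s_\theta$ is a known measurable map into $\R^d$. We consider pairs $(G,\theta)$ with $\E_G\|s_\theta(Z)\|^2<\infty$, and write $\mu_{G,\theta}$ and $\Sigma_{G,\theta}$ for the mean and covariance of $s_\theta(Z)$. The first two definitions follow Takatsu (2025).

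\begin{definition}
Confidence sets $C_N$ are uniformly exact on a class $\mathcal G$ if
$\sup_{G\in\mathcal G}|\PP_G(\theta_G\notin C_N)-\alpha|\to0$.
\end{definition}

\begin{definition}
For $x>0$ let
\[
\Lambda_{G,\theta}(x)=\sup_{t}\E_G\big[\eta_t^2\min\{1,|\eta_t|/x\}\big],\qquad
\eta_t=\frac{t^\top(s_\theta(Z)-\mu_{G,\theta})}{(t^\top\Sigma_{G,\theta}t)^{1/2}},
\]
where the supremum is over $t$ with $t^\top\Sigma_{G,\theta}t>0$, and is zero if there is no such $t$. A family $\mathcal F=\mathcal F_N$ of pairs satisfies the uniform Lindeberg condition (ULC) if $\sup_N\sup_{\mathcal F_N}\Lambda_{G,\theta}(x)\to0$ as $x\to\infty$.
\end{definition}

The ULC does not require any moment of order above two. Note that $\Lambda(x/c)\le c\Lambda(x)$ for $c\ge1$.

Exactness alone says little, since the set that is empty with probability $\alpha$ and equals $\Theta$ otherwise is exact. We therefore also track the coverage of false values. Let $\chi^2_{d,a}$ be the upper $a$-quantile of $\chi^2_d$, let $\chi^2_d(\lambda)$ be a noncentral chi-squared variable, and put
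\[
\pi_d(a,\lambda)=\PP\big(\chi^2_d(\lambda)>\chi^2_{d,a}\big),\qquad
\lambda_{G,\theta}=N\mu_{G,\theta}^\top\Sigma_{G,\theta}^{-1}\mu_{G,\theta}.
\]

\begin{definition}\label{def:eff}
Confidence sets $C_N$ are uniformly efficient on a family $\mathcal F$ of pairs with nonsingular $\Sigma_{G,\theta}$ if
\[
\sup_{(G,\theta)\in\mathcal F}\big|\PP_G(\theta\notin C_N)-\pi_d(\alpha,\lambda_{G,\theta})\big|\to0 .
\]
\end{definition}

The benchmark is the power of the score test that uses all $N$ observations, when the scores are Gaussian with known covariance.

\paragraph{Main claims}
A single procedure is uniformly exact under the ULC for every $d$, and uniformly efficient under the ULC whenever $d=o(N)$. No valid procedure improves on the benchmark in the local minimax sense. If $d/N\not\to0$, no procedure is uniformly efficient, even for Gaussian data.

\paragraph{Scope}
As in Takatsu (2025), the score must have mean zero at $\theta_G$. Optimizers on the boundary of $\Theta$ with a nonzero gradient are not covered. We do not retain the finite-sample validity of universal inference.

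\paragraph{Notation}
We write $\|x\|_A^2=x^\top Ax$. The operator and Frobenius norms are $\|\cdot\|_\op$ and $\|\cdot\|_F$. The standard normal distribution function is $\Phi$, and $z_a=\Phi^{-1}(1-a)$. We put $I_G=\Sigma_{G,\theta_G}$. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

\section{Maximum Likelihood under Misspecification}
The bias in a split log-likelihood ratio comes from taking a step of positive length from $\theta$ to $\widehat\theta_1$. We keep only the derivative at $\theta$, which has no such bias. We then record its sign over a balanced collection of splits.

Fix a Hadamard matrix $H^{(0)}$ of order $K_0$, that is, a $\pm1$ matrix with orthogonal rows. Take its first row to consist of ones, and assume that $\alpha K_0$ is an integer. For $\alpha=0.05$ one can take $K_0=20$. Paley's construction gives order $p+1$ for each prime $p\equiv3\pmod4$, so by Dirichlet's theorem a suitable $K_0$ exists for every rational $\alpha$. For $r=r_N\ge0$ let
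\[
H=H^{(0)}\otimes\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes r},\qquad K=K_02^r .
\]
The rows of $H$ are indexed by $b=0,\dots,K-1$, with row $0$ consisting of ones. The procedure is as follows.
\begin{enumerate}[label=(\arabic*)]
\item Split the sample into $D_1$ of size $N_1$ and $D_2$ of size $n$, a multiple of $K$. From $D_1$ compute arbitrary symmetric positive definite matrices $\widehat A_\theta$. The choice $\widehat A_\theta=\Id$ is allowed.
\item Divide $D_2$ into $K$ equal blocks. Let $H_b(i)$ be the sign that row $b$ gives to the block containing $i$. For $b\ge1$ this defines two halves $S_b^\pm=\{i\in D_2:H_b(i)=\pm1\}$.
\item Compute a scoring direction on one half and evaluate it on the other:
\[
\widehat h_b=\widehat A_\theta\sum_{i\in S_b^+}s_\theta(Z_i),\qquad R_b(\theta)=\widehat h_b^\top\sum_{i\in S_b^-}s_\theta(Z_i).
\]
Thus $R_b(\theta)$ is the derivative at $t=0$ of $\sum_{i\in S_b^-}\log(p_{\theta+t\widehat h_b}/p_\theta)(Z_i)$.
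\item Split $b$ \emph{votes} for $\theta$ if $R_b(\theta)\le0$. The \emph{half-sample confidence set} consists of the values with at least $\alpha K$ votes:
\begin{equation}\label{eq:hs}
\CI=\{\theta\in\Theta:\widehat p(\theta)>\alpha\},\qquad
\widehat p(\theta)=\frac{1+\#\{b\ge1:R_b(\theta)\le0\}}K .
\end{equation}
\end{enumerate}
Writing $W_b(\theta)=n^{-1/2}\sum_{i\in D_2}H_b(i)s_\theta(Z_i)$, we have
\begin{equation}\label{eq:polar}
\|W_0(\theta)\|^2_{\widehat A_\theta}-\|W_b(\theta)\|^2_{\widehat A_\theta}=4R_b(\theta)/n .
\end{equation}
Hence the vote is also a sign-flip calibration of a weighted score statistic.

\subsection{Exact Coverage in Every Dimension}
We impose two conditions on the class $\mathcal G$.
\begin{enumerate}[label=\textbf{(B\arabic*)},leftmargin=2cm]
\item\label{B1} For each $G\in\mathcal G$, $\mu_{G,\theta_G}=0$ and $I_G\ne0$.
\item\label{B2} The family $\{(G,\theta_G):G\in\mathcal G\}$ satisfies the ULC.
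\end{enumerate}
Together these are assumption (A5) of Takatsu (2025), the ULC for a nondegenerate mean-zero score.\footnote{That paper uses the score defined by quadratic mean differentiability. If its modulus $\phi$ is common to the class, this score has a version that does not depend on $G$. Take the limit of $2\{(p_{\theta+t_ke_j}/p_\theta)^{1/2}-1\}/t_k$, with $t_k\downarrow0$ chosen so that $kt_k\to0$ and $\sup_{\delta\le kt_k}\phi(\delta)/\delta^2\le2^{-k}$. At $\theta_G$ the mean squared errors are eventually summable, so the limit exists $G$-almost surely and equals the $j$th coordinate of the score.}

\begin{theorem}\label{thm:exact}
Assume \ref{B1}. For all $d$, $n$, $K$, all weights $\widehat A_\theta$ and all $G\in\mathcal G$,
\begin{equation}\label{eq:main}
\big|\PP_G(\theta_G\notin\CI\mid D_1)-\alpha\big|\le CK^4\Lambda_{G,\theta_G}(\sqrt n).
\end{equation}
If \ref{B2} also holds and $n\to\infty$, then $\CI$ is uniformly exact on $\mathcal G$, for every sequence of dimensions, of weights, and of block numbers $K=K_02^r$.
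\end{theorem}

The proof is in Section~\ref{S:exact}. Its key observation is that each block lies on only one side of each split. Given the other blocks, every $R_b$ is therefore \emph{affine} in that block's score sum. Replacing the sum by a Gaussian vector requires a central limit theorem in at most $K-1$ dimensions, whatever the value of $d$. No anti-concentration of quadratic forms and no condition on the spectrum of $I_G$ is needed.

If $\E_G|\eta_t|^3\le L$ for all $t$, the bound \eqref{eq:main} is at most $CK^4L/\sqrt n$. We have not optimized the power of $K$. The order $n^{-1/2}$ is attained: for Rademacher scores with $K=2$ and $\alpha=1/2$, the miscoverage is $(1-p_0)^2/2$, where $p_0\asymp n^{-1/2}$ is the probability that a half-sample sum vanishes (for $n/2$ even).

Takatsu (2025) leaves dependent data open. The block structure gives an answer for stationary mixing sequences, with no estimate of a long-run covariance.

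\begin{proposition}\label{prop:mix}
Let $(Z_i)$ be strictly stationary, with marginal law $G$ satisfying \ref{B1} and absolute regularity coefficients $\beta_{\rm mix}(\cdot)$. Let $K$ be fixed. Let $D_1$ and the $K$ blocks be runs of consecutive indices, separated by at least $g$ discarded observations. Let $Y$ be the sum of $s_{\theta_G}(Z_i)$ over one block, and suppose $\mathrm{Cov}(Y)\ne0$. If, uniformly over a class of such processes,
\[
\beta_{\rm mix}(g)+\sup_{t:\,\mathrm{Var}(t^\top Y)>0}\ \sup_{x}\Big|\PP\big(t^\top Y\le x\,\mathrm{Var}(t^\top Y)^{1/2}\big)-\Phi(x)\Big|\to0,
\]
then $\CI$ is uniformly exact on that class, for every sequence of dimensions.
\end{proposition}

\begin{remark}[The remainder in the bias correction]\label{rem:gap}
The correction in \eqref{eq:bc} leaves the cubic term of the KL divergence in place. After standardization this term can be of order $\sqrt n\,\|\widehat\theta_1-\theta_G\|^2$, which assumptions (A1)--(A7) of Takatsu (2025) do not control. Section~\ref{S:gap} gives an example in which these assumptions hold and the coverage of \eqref{eq:bc} tends to zero. Quadratic log-likelihoods, including the regression example of that paper, have no such term.
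\end{remark}

\subsection{Efficiency and Its Limits}
Efficiency requires weights that approximate the inverse covariance, but only in a weak sense. For a family $\mathcal F$ of pairs, let $M=\Sigma_{G,\theta}^{1/2}\widehat A_\theta\Sigma_{G,\theta}^{1/2}$.
\begin{enumerate}[label=\textbf{(B\arabic*)},leftmargin=2cm,start=3]
\item\label{B3} For each pair there is a $D_1$-measurable event $\Omega$ such that
\[
\sup_{(G,\theta)\in\mathcal F}\Big\{\PP_G(\Omega^c)+\sup_{\|u\|=1}\E_G\big[\|(M-\Id)u\|^21_\Omega\big]\Big\}\to0 .
\]
\end{enumerate}
The \emph{default weight} $\widehat A_\theta$ is the inverse of the sample covariance matrix of $\{s_\theta(Z_i):i\in D_1\}$, with divisor $N_1$. It is $\Id$ if that matrix is singular.

\begin{theorem}\label{thm:eff}
Let $\mathcal F$ satisfy the ULC, with every $\Sigma_{G,\theta}$ nonsingular.
\begin{enumerate}[label=(\roman*)]
\item If $d=o(N_1)$, the default weights satisfy \ref{B3}.
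\item If \ref{B3} holds and $n/N\to1$, then, with $U_K\sim\mathrm{Beta}(\alpha K,(1-\alpha)K)$,
\[
\sup_{(G,\theta)\in\mathcal F}\big|\PP_G(\theta\notin\CI)-\E\,\pi_d(U_K,\lambda_{G,\theta})\big|\to0 .
\]
If moreover $K\to\infty$, then $\CI$ is uniformly efficient on $\mathcal F$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{S:eff}. For fixed $K$, the limit is the power of a Monte Carlo test with $K-1$ draws from the true null distribution (J\"ockel, 1986). Combining the two theorems gives the first main claim.

\begin{corollary}\label{cor:main}
Use the default weights, let $K\to\infty$ with $K=o(\sqrt N)$, and choose $N_1$ within $K$ of $\min\{\sqrt{dN},N/2\}$. Then $\CI$ is uniformly exact under \ref{B1}--\ref{B2} for every $d$. If $d=o(N)$, it is also uniformly efficient on every family with nonsingular covariances that satisfies the ULC.
\end{corollary}

For comparison, consider a Gaussian mean with $d\to\infty$ and $\lambda\asymp\sqrt d$. With equal halves, the sample mean as $\widehat\theta_1$ and $\widehat V=\Id$, the set \eqref{eq:bc} inverts the test of Kim and Ramdas (2024). Its power is $\Phi(\lambda/(2\sqrt d)-z_\alpha)+o(1)$, whereas $\pi_d(\alpha,\lambda)=\Phi(\lambda/\sqrt{2d}-z_\alpha)+o(1)$. The next result shows that no further gain is possible.

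\begin{theorem}\label{thm:lower}
In both parts, the confidence sets may be randomized.
\begin{enumerate}[label=(\roman*)]
\item Take any working model and any sequence $G=G_N$ with $\mu_{G,\theta_G}=0$, $I_G$ nonsingular, and $\sup_t\E_G\eta_t^4\le\kappa$ at $\theta_G$ for a constant $\kappa$. Let $d=o(N)$ and $0<\lambda_N=O(\sqrt d)$. Suppose that $\limsup\PP_G(\theta_G\notin C_N)\le\alpha$. Then there are distributions $G'=G'_N$ with $1/2\le dG'/dG\le3/2$ and $\lambda_{G',\theta_G}/\lambda_N\to1$ such that
\[
\PP_{G'}(\theta_G\notin C_N)\le\pi_d(\alpha,\lambda_N)+o(1).
\]
\item Take the working model $\mathcal N(\theta,\Id)$, $\theta\in\R^d$, and let $\mathcal F$ consist of all pairs in which $G$ is a nonsingular Gaussian law. If $\limsup d/N>0$, no sequence of confidence sets is uniformly efficient on $\mathcal F$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{S:lower}. Part (i) extends the classical bound for Gaussian testing against a sphere (Ingster and Suslina, 2003) to a neighborhood of each distribution with bounded kurtosis. Larger $\lambda_N$ need not be considered, as the benchmark then tends to one. Part (ii) shows that a loss of power in proportional dimension, found for Hotelling's test by Bai and Saranadasa (1996), affects every procedure.

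Efficiency concerns one value of $\theta$ at a time. To describe the whole set we need the score to be approximately linear. Let $V_G$ be symmetric and nonsingular, put $J=V_GI_G^{-1}V_G$, and let $\bar s_S(\theta)$ be the average score over an index set $S$.

\begin{theorem}\label{thm:shape}
Let $G=G_N$ satisfy \ref{B1}--\ref{B2} with $I_G$ nonsingular, and let $n/N\to1$ and $K\to\infty$. Suppose that $\widehat A_\theta=\widehat A$ does not depend on $\theta$ and that $\|I_G^{1/2}\widehat AI_G^{1/2}-\Id\|_\op=o_P(1)$. Suppose also that, for some $\Theta_0\subseteq\Theta$,
\begin{equation}\label{eq:lin}
\max_{S\in\{S_b^\pm:\,b\ge1\}}\ \sup_{\theta\in\Theta_0}\frac{\|\bar s_S(\theta)-\bar s_S(\theta_G)+V_G(\theta-\theta_G)\|_{I_G^{-1}}}{\|\theta-\theta_G\|_J+\sqrt{d/N}}=o_P(1).
\end{equation}
Let $\theta^\circ$ be within $o_P(\sqrt{d/N})$ of $\theta_G+V_G^{-1}N^{-1}\sum_{i\le N}s_{\theta_G}(Z_i)$ in the norm $\|\cdot\|_J$. Put $\mathcal E(t)=\{\theta:N\|\theta-\theta^\circ\|_J^2\le t^2\chi^2_{d,\alpha}\}$. Then for each $\varepsilon\in(0,1)$, with probability tending to one,
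\[
\mathcal E(1-\varepsilon)\cap\Theta_0\subseteq\CI\cap\Theta_0\subseteq\mathcal E(1+\varepsilon).
\]
\end{theorem}

\begin{remark}[Non-concave likelihoods]
The set \eqref{eq:hs} does not distinguish $\theta_G$ from other stationary points of the KL divergence. When these exist, one can intersect it with the studentized set of Takatsu and Kuchibhotla (2025) at a level tending to zero. Coverage changes by at most the miscoverage of that set, and its diameter bounds carry over.
\end{remark}

\section{Illustration --- Misspecified Linear Regression}
Let $Z=(X,Y)$ with $V_G=\E_G[XX^\top]$ invertible. Under a Gaussian working model, $\theta_G$ is the population least squares coefficient. Put $\epsilon=Y-\theta_G^\top X$. The working variance does not affect the votes, so we take $s_\theta(Z)=X(Y-\theta^\top X)$. Neither linearity nor homoskedasticity is assumed.

Theorem~\ref{thm:exact} applies whenever $X\epsilon$ is not almost surely zero and satisfies the ULC. In the simulation design of Takatsu (2025), $X\sim\mathcal N(0,\Id)$ and $\epsilon\sim\mathcal N(0,1)$ are independent, and the coverage of \eqref{eq:bc} was observed to approach one as $d$ approaches $n$. In that design $\E|\eta_t|^3=8/\pi$ for all $t$ and $d$. The coverage error of \eqref{eq:hs} is thus at most $CK^4/\sqrt n$ for every $d$, including $d>N$. Light tails also give the shape of the set.

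\begin{corollary}\label{cor:reg}
Suppose that $V_G^{-1/2}X$ and $\epsilon$ have uniformly bounded sub-Gaussian norms, and that $I_G\succeq cV_G$ for a constant $c>0$. Let $d\log^2N=o(N_1)$, $N_1=o(N)$ and $K\to\infty$. Let $\widetilde\theta$ be the least squares estimator from one half of $D_1$. Let $\widehat A$ be the inverse of the average of $s_{\widetilde\theta}s_{\widetilde\theta}^\top$ over the other half. Then the conclusion of Theorem~\ref{thm:shape} holds with $\Theta_0=\R^d$ and with $\theta^\circ$ the full-sample least squares estimator.
\end{corollary}

The radius is therefore asymptotically that of the Wald ellipsoid with known sandwich covariance. By contrast, for a high-dimensional Gaussian mean, the best universal set studied by Dunn et al.\ (2023) has about $3/2$ times the classical squared radius.

\section{Summary and Conclusions}
Exact coverage of the KL projection does not require a consistent estimator, an estimate of curvature or a restriction on the dimension. A Lindeberg condition on the projections of the score suffices. The same condition yields the efficient coverage function when $d=o(N)$, and that range cannot be enlarged. Two questions remain open. One is the best power of a uniformly exact set when $d$ is proportional to $N$. The other is whether comparable results hold for a subvector of $\theta_G$.

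\section*{References}
{\small\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6.
\item Bentkus, V. (2003). On the dependence of the Berry--Esseen bound on dimension. \emph{J. Statist. Plann. Inference} 113.
\item Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10.
\item Canay, I., Romano, J. and Shaikh, A. (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica} 85.
\item Chang, W. and Kuchibhotla, A. K. (2024). Confidence sets for Z-estimation problems using self-normalization. arXiv:2407.12278.
\item Chen, L. H. Y. and Shao, Q.-M. (2001). A non-uniform Berry--Esseen bound via Stein's method. \emph{Probab. Theory Related Fields} 120.
\item Cs\'aji, B., Campi, M. and Weyer, E. (2015). Sign-perturbed sums. \emph{IEEE Trans. Signal Process.} 63.
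\item Dunn, R., Ramdas, A., Balakrishnan, S. and Wasserman, L. (2023). Gaussian universal likelihood ratio testing. \emph{Biometrika} 110.
\item Hartigan, J. (1969). Using subsample values as typical values. \emph{J. Amer. Statist. Assoc.} 64.
\item Hemerik, J., Goeman, J. and Finos, L. (2020). Robust testing in generalized linear models by sign flipping score contributions. \emph{J. R. Stat. Soc. B} 82.
\item Ingster, Yu. and Suslina, I. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\item J\"ockel, K.-H. (1986). Finite sample properties and asymptotic efficiency of Monte Carlo tests. \emph{Ann. Statist.} 14.
\item Katz, M. (1963). Note on the Berry--Esseen theorem. \emph{Ann. Math. Statist.} 34.
\item Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30.
\item Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}
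\item Koning, N. and Hemerik, J. (2024). More efficient exact group invariance testing: using a representative subgroup. \emph{Biometrika} 111.
\item McCarthy, P. (1969). Pseudo-replication: half samples. \emph{Rev. Int. Statist. Inst.} 37.
\item Park, B., Balakrishnan, S. and Wasserman, L. (2023). Robust universal inference for misspecified models. arXiv:2307.04034.
\item Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.} 33.
\item Spokoiny, V. and Zhilova, M. (2015). Bootstrap confidence sets under model misspecification. \emph{Ann. Statist.} 43.
\item Strieder, D. and Drton, M. (2022). On the choice of the splitting ratio for the split likelihood ratio test. \emph{Electron. J. Stat.} 16.
\item Takatsu, K. (2025). On the precise asymptotics of universal inference. arXiv:2503.14717.
\item Takatsu, K. and Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.
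\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge Univ. Press.
\item Wang, R. and Xu, X. (2019). A feasible high dimensional randomization test for the mean vector. \emph{J. Statist. Plann. Inference} 199.
\item Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. \emph{Biometrika} 109.
\item Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. \emph{Proc. Natl. Acad. Sci.} 117.
\item Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22.
\item Zinovev, R. (2026). Confidence regions for a mean from sign-flipped residuals. arXiv:2611.40514.
\end{list}}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
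\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}\Large\bf Supplement\end{center}

To prove a uniform limit, we take an arbitrary sequence of pairs $(G,\theta)$ and show that each subsequence has a further subsequence along which the limit holds. We may thus assume that each of $K$ and $d$ is either constant or tends to infinity. We drop the subscripts $G,\theta$ when the pair is clear.

\section{Proofs of Theorem~\ref{thm:exact} and Proposition~\ref{prop:mix}}\label{S:exact}
Fix any pair $(G,\theta)$ and condition on $D_1$. In the \emph{Gaussian experiment}, the scores in $D_2$ are replaced by IID $\mathcal N(\mu,\Sigma)$ vectors and the weight is unchanged. Let $\widetilde p$ be the value of $\widehat p(\theta)$ in that experiment. The rows of $H$ are orthogonal, so in the Gaussian experiment
\begin{equation}\label{eq:gauss}
W_0\sim\mathcal N(\sqrt n\mu,\Sigma),\qquad W_1,\dots,W_{K-1}\sim\mathcal N(0,\Sigma),\qquad\text{independently.}
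\end{equation}

\paragraph{Comparison of votes.}
Fix $j$ nonconstant rows. Suppose that $D_2$ is partitioned into $Q$ cells of equal size, on each of which all $j$ rows are constant. The score sums $Y_1,\dots,Y_Q$ over the cells are independent. For each of these rows,
\[
R_b=\Big(\sum_{c\subseteq S_b^+}Y_c\Big)^\top\widehat A_\theta\Big(\sum_{c\subseteq S_b^-}Y_c\Big).
\]
No cell appears in both factors, so $R_b$ is affine in any one $Y_c$ when the others are fixed. Replace $Y_1,\dots,Y_Q$ by their Gaussian counterparts one at a time. At each step apply Lemma~\ref{lem:be} conditionally on the other sums. The probability of any event determined by the $j$ votes changes in total by at most
\begin{equation}\label{eq:cells}
CQj^{5/2}\Lambda(\sqrt{n/Q})\le CQ^{3/2}j^{5/2}\Lambda(\sqrt n).
\end{equation}
Taking all nonconstant rows, with the blocks as cells, gives
\begin{equation}\label{eq:tv}
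|\PP(\widehat p\le\alpha\mid D_1)-\PP(\widetilde p\le\alpha\mid D_1)|\le CK^4\Lambda(\sqrt n).
\end{equation}

For a bound free of $K$, index rows and columns by $\{1,\dots,K_0\}\times\mathbb F_2^r$. The entries of $H$ are then $H^{(0)}_{b',c'}(-1)^{b''\cdot c''}$. Any $j$ rows are constant on each set $\{c'\}\times(c''+L)$, where $L$ is the annihilator of their components $b''$. These sets form $Q\le K_02^j$ cells of equal size. Count row $0$ as always voting. Then $\E[\widehat p^{\,j}\mid D_1]$ is the average, over $j$-tuples of rows, of the probability that all of them vote. By \eqref{eq:cells},
\[
|\E\widehat p^{\,j}-\E\widetilde p^{\,j}|\le C(K_02^j)^{3/2}j^{5/2}\Lambda(\sqrt n).
\]
Under the ULC and $n\to\infty$, the Weierstrass theorem therefore gives
\begin{equation}\label{eq:weak}
\E g(\widehat p)-\E g(\widetilde p)\to0\qquad\text{for every continuous }g:[0,1]\to\R.
\end{equation}

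\begin{proof}[Proof of Theorem~\ref{thm:exact}]
At $\theta=\theta_G$ we have $\mu=0$ and $\Sigma\ne0$. By \eqref{eq:gauss}, the $K$ norms $\|W_b\|_{\widehat A_\theta}$ are IID with a continuous law in the Gaussian experiment. By \eqref{eq:polar}, $\widetilde p$ is uniform on $\{1/K,\dots,1\}$. Hence $\PP(\widetilde p\le\alpha\mid D_1)=\alpha$, and \eqref{eq:tv} proves \eqref{eq:main}. This also proves exactness when $K$ is constant. If $K\to\infty$, then \eqref{eq:weak} shows that $\widehat p$ converges in law to the uniform distribution on $[0,1]$, so $\PP(\widehat p\le\alpha)\to\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
The joint law of $D_1$ and the $K$ blocks is within total variation distance $K\beta_{\rm mix}(g)$ of the product of their laws (Yu, 1994, Corollary 2.7). We may thus assume that they are independent. Replace the block sums by $\mathcal N(0,\mathrm{Cov}(Y))$ vectors one at a time. It suffices to show that the law of the signs of $K-1$ affine functions of $Y$ approaches its Gaussian counterpart, uniformly over these functions.

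Take any sequence of such functions. As in the first step of Lemma~\ref{lem:be}, they are affine in a vector $\xi$ of $q\le K-1$ uncorrelated standardized projections of $Y$. We may assume that $q$ is constant, and $q=0$ is trivial. By the hypothesis and the Cram\'er--Wold device, $\xi$ converges in law to $\mathcal N(0,\Id_q)$. Such convergence is uniform over convex Borel sets (Ranga Rao, 1962). Each of the $2^{K-1}$ sign patterns defines a convex set, which proves the claim. With IID centered Gaussian block sums, $W_0,\dots,W_{K-1}$ are IID, and the miscoverage is $\alpha$.
\end{proof}

\section{Proof of Theorem~\ref{thm:eff}}\label{S:eff}
\paragraph{Part (i).}
Let $\xi_i=\Sigma^{-1/2}(s_\theta(Z_i)-\mu)$ and $S=N_1^{-1}\sum_{D_1}\xi_i\xi_i^\top-\bar\xi\bar\xi^\top$. Then $\E S\preceq\Id$, and $M=S^{-1}$ when $S$ is invertible. We bound only the smallest eigenvalue of $S$, by truncation in the manner of Koltchinskii and Mendelson (2015).

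Let $f(x)=\min\{x^2,R^2\}$. For unit $u$ we have $\E f(u^\top\xi)\ge1-\Lambda(R)$. The function $f$ is $2R$-Lipschitz and vanishes at zero. Symmetrization and contraction give
\[
\E\sup_{\|u\|=1}\Big|\frac1{N_1}\sum_{i\in D_1}f(u^\top\xi_i)-\E f(u^\top\xi)\Big|\le8R\sqrt{d/N_1}.
\]
Also $\E\|\bar\xi\|^2=d/N_1$. With $R=(N_1/d)^{1/4}$ we obtain
\[
\E(1-\lambda_{\min}(S))_+\le\Lambda(R)+8(d/N_1)^{1/4}+d/N_1=:\varepsilon^2\to0.
\]
Hence $\Omega=\{\lambda_{\min}(S)\ge1-\varepsilon\}$ has probability at least $1-\varepsilon$. For $y\ge1-\varepsilon\ge1/2$,
\[
(1/y-1)^2\le|1/y-1|\le2|y-1|\le2(y-1)+4\varepsilon .
\]
By the spectral theorem, on $\Omega$ we have $\|(M-\Id)u\|^2\le2(u^\top Su-1)+4\varepsilon$. Finally, $\E[(u^\top Su-1)1_\Omega]\le1-\PP(\Omega)\le\varepsilon$. Thus $\E[\|(M-\Id)u\|^21_\Omega]\le6\varepsilon$ for every unit $u$.

\paragraph{Part (ii).}
Let $\nu=\sqrt N\Sigma^{-1/2}\mu$, $\lambda=\|\nu\|^2$ and $\rho=\sqrt{n/N}$. Let $\zeta_0,\dots,\zeta_{K-1}$ be IID $\mathcal N(0,\Id)$, independent of $D_1$. Define
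\[
T_b=\|\zeta_0+\rho\nu\|_M^2-\|\zeta_b\|_M^2,\qquad T_b^\circ=\|\zeta_0+\nu\|^2-\|\zeta_b\|^2 .
\]
By \eqref{eq:gauss}, the votes in the Gaussian experiment can be realized as $1\{T_b\le0\}$. Let $p^\circ$ be defined as in \eqref{eq:hs} from the votes $1\{T_b^\circ\le0\}$. The law of $(T_b,T_b^\circ)$ does not depend on $b$. We claim that
\begin{equation}\label{eq:agree}
\PP\big(1\{T_b\le0\}\ne1\{T_b^\circ\le0\}\big)\to0 .
\end{equation}

Put $\Delta=M-\Id$. Then
\[
T_b-T_b^\circ=\big[(\zeta_0+\rho\nu)^\top\Delta(\zeta_0+\rho\nu)-\zeta_b^\top\Delta\zeta_b\big]+\big[(\rho^2-1)\lambda+2(\rho-1)\nu^\top\zeta_0\big].
\]
Given $D_1$, the first bracket has mean $\rho^2\nu^\top\Delta\nu$ and variance $4\|\Delta\|_F^2+4\rho^2\|\Delta\nu\|^2$. Apply \ref{B3} in the direction of $\nu$ and to an orthonormal basis. This shows that the second moment of the bracket on $\Omega$ is $o(\lambda^2+d+\lambda)$. The second bracket is $o_P(1+\lambda)$. Hence $T_b-T_b^\circ=o_P(\sqrt d+\lambda)$.

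It remains to show that $(\sqrt d+\lambda)/|T_b^\circ|=O_P(1)$. The variable $T_b^\circ$ has mean $\lambda$ and variance $4d+4\lambda$, which settles the case $\lambda/\sqrt d\to\infty$. Otherwise we may assume $\lambda=O(\sqrt d)$. Write
\[
T_b^\circ=(\zeta_0+\nu-\zeta_b)^\top(\zeta_0+\nu+\zeta_b).
\]
The two factors are independent $\mathcal N(\nu,2\Id)$ vectors. Given that the second equals $w$, $T_b^\circ$ is normal with variance $2\|w\|^2$. Moreover $\|w\|^2/2$ stochastically dominates $\chi_d^2$. So $\PP(|T_b^\circ|\le x\sqrt d)\le\E\min\{1,x\sqrt{d/\chi^2_d}\}$, which tends to zero as $x\to0$, uniformly in $d$. This proves \eqref{eq:agree}.

Let $\bar F_d$ be the survival function of $\chi^2_d$ and let $p^*=\bar F_d(\|\zeta_0+\nu\|^2)$. Then $\PP(p^*\le a)=\pi_d(a,\lambda)$. The variables $\bar F_d(\|\zeta_b\|^2)$, $b\ge1$, are IID uniform, and $T_b^\circ\le0$ exactly when the $b$th of them is at most $p^*$. Thus $p^\circ\le\alpha$ exactly when their $(\alpha K)$th smallest value exceeds $p^*$. That value has the law of $U_K$, so
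\[
\PP(p^\circ\le\alpha)=\E\,\pi_d(U_K,\lambda).
\]
If $K$ is constant, the result follows from \eqref{eq:tv} and \eqref{eq:agree}.

Suppose that $K\to\infty$. By \eqref{eq:agree}, $\E|\widetilde p-p^\circ|\to0$. By the binomial variance bound, $\E|p^\circ-p^*|\to0$. Together with \eqref{eq:weak}, this gives
\begin{equation}\label{eq:weak2}
\sup_{(G,\theta)\in\mathcal F}|\E g(\widehat p)-\E g(p^*)|\to0\qquad\text{for every continuous }g:[0,1]\to\R.
\end{equation}
The likelihood ratio of $\chi^2_d(\lambda)$ to $\chi^2_d$ is nondecreasing, so $p^*$ has a nonincreasing density. Hence $\pi_d(\cdot,\lambda)$ is Lipschitz on $[\alpha/2,1]$ with constant $2/\alpha$, for all $d$ and $\lambda$. Bounding $1_{[0,\alpha]}$ above and below by continuous functions in \eqref{eq:weak2} gives $\PP(\widehat p\le\alpha)-\pi_d(\alpha,\lambda)\to0$. Since $U_K\to\alpha$ in probability, we also have $\E\pi_d(U_K,\lambda)-\pi_d(\alpha,\lambda)\to0$. \qed

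\section{Proof of Theorem~\ref{thm:lower}}\label{S:lower}
\paragraph{Part (i): the alternatives.}
Let $\xi=I_G^{-1/2}s_{\theta_G}(Z)$ and $\rho=\sqrt{\lambda_N/N}$. Then $N\rho^4=O(d/N)\to0$. For $\|u\|=\rho$, clip $u^\top\xi$ to $[-1/4,1/4]$ and subtract the mean under $G$. Call the result $\psi_u$, and define $G_u$ by $dG_u/dG=1+\psi_u\in[1/2,3/2]$.

Put $e_u=\psi_u-u^\top\xi$. The fourth-moment bound gives
\[
\E_G|e_u|\le128\kappa\rho^4,\qquad\E_Ge_u^2\le16\kappa\rho^4,\qquad\E_G\psi_u^2\le\rho^2 .
\]
Under $G_u$, the mean of $\xi$ is $u+\E_G[e_u\xi]$, and $\|\E_G[e_u\xi]\|\le4\sqrt\kappa\rho^2$. For unit $t$, we have $|\E_{G_u}(t^\top\xi)^2-1|\le\sqrt\kappa\rho$ and $\E_{G_u}(t^\top\xi)^4\le3\kappa/2$. Hence $\lambda_{G_u,\theta_G}/\lambda_N\to1$ uniformly in $u$. For large $N$, the pairs $(G,\theta_G)$ and $(G_u,\theta_G)$ form a family with nonsingular covariances that satisfies the ULC.

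Let $u,v$ be independent and uniform on the sphere of radius $\rho$, and put $L=\E_u\prod_{i\le N}(1+u^\top\xi_i)$. Expanding $\prod_i\{(1+\psi_u(Z_i))-e_u(Z_i)\}$ gives
\begin{equation}\label{eq:L1}
\E_G\Big|L-\E_u\prod_{i\le N}(1+\psi_u(Z_i))\Big|\le(1+128\kappa\rho^4)^N-1\to0 .
\end{equation}
Let $\omega=u^\top v/\rho^2$, which is distributed as one coordinate of a uniform unit vector. For large $N$,
\begin{equation}\label{eq:L2}
\E_GL^2=\E(1+u^\top v)^N\le\E e^{\lambda_N\omega}\le e^{\lambda_N^2/(2d)} .
\end{equation}
The last step uses $\E\omega^{2k}\le(2k-1)!!/d^k$.

\paragraph{Part (i): the vote is asymptotically sufficient.}
Let $\widehat p=\widehat p(\theta_G)$ be the statistic of Corollary~\ref{cor:main}. Passing to a subsequence, we are in one of two cases.
\begin{itemize}
\item $d$ is constant and $\lambda_N\to\lambda_0$. Let $\ell$ be the derivative of $\pi_d(\cdot,\lambda_0)$. The likelihood ratio of $\chi^2_d(\lambda_0)$ to $\chi^2_d$ at $\|x\|^2$ is the average of $\exp(\sqrt{\lambda_0}\,w^\top x-\lambda_0/2)$ over unit vectors $w$. Hence $\int_0^1\ell^2=\E e^{\lambda_0\omega}$.
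\item $d\to\infty$ and $\lambda_N/\sqrt{2d}\to b$. Then $\pi_d(a,\lambda_N)\to\Phi(b-z_a)$. Let $\ell(a)=\exp(bz_a-b^2/2)$ be the derivative of this limit, so that $\int_0^1\ell^2=e^{b^2}$.
\end{itemize}
In both cases $\ell$ is nonincreasing, $\pi_d(\alpha,\lambda_N)\to\int_0^\alpha\ell$, and $\limsup\E_GL^2\le\int\ell^2$ by \eqref{eq:L2}. By \eqref{eq:weak2}, $\widehat p$ is asymptotically uniform under $G$. Under $G_u$ it has limiting density $\ell$, uniformly in $u$. So for continuous $g$, \eqref{eq:L1} gives $\E_G[Lg(\widehat p)]\to\int\ell g$. Expanding the square,
\[
\limsup\E_G\big(L-g(\widehat p)\big)^2\le\int_0^1(\ell-g)^2 .
\]

Let $\varphi\in[0,1]$ be the conditional probability of $\theta_G\notin C_N$ given the data, and let $c=\ell(\alpha)$. Then $\varphi g\le c\varphi+(g-c)_+$. With \eqref{eq:L1}, this yields
\[
\limsup\E_u\PP_{G_u}(\theta_G\notin C_N)=\limsup\E_G[\varphi L]\le c\alpha+\int_0^1(g-c)_++\|\ell-g\|_{L^2}.
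\]
Let $g\to\ell$ in $L^2$. The right side tends to $c\alpha+\int(\ell-c)_+=\int_0^\alpha\ell$. Thus the average over $u$ is at most $\pi_d(\alpha,\lambda_N)+o(1)$. Take $G'=G_u$ for a value of $u$ at which the probability does not exceed this average.

\paragraph{Part (ii).}
Let $q=\lfloor\min\{d,N\}/2\rfloor$. Along a subsequence, $q/N\to c\in(0,1/2]$ and $q/d\to\gamma\in[0,1/2]$. Take $\theta=0$ and consider $Z=(U,V)\in\R^q\times\R^{d-q}$, where
\[
U\sim\mathcal N(m_1,\Id),\qquad V\mid U\sim\mathcal N(m_2+\Psi U,\Id).
\]
The invertible linear map $(U,V)\mapsto(U,V-\Psi U)$ shows that $\lambda_{G,0}=N\|m\|^2$ for $m=(m_1,m_2)$.

Give $\Psi$ IID $\mathcal N(0,\tau^2)$ entries. Let $Q_0$ be the resulting law of the sample when $m=0$. Let $Q_1$ be its law when, independently, $m\sim\mathcal N(0,(t/N)\Id)$ with $t=\sqrt{2/d}$. Under the latter prior $\lambda_{G,0}/\sqrt{2d}\to1$ in probability. Uniform efficiency would therefore imply
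\begin{equation}\label{eq:contra}
Q_0(0\notin C_N)\to\alpha,\qquad Q_1(0\notin C_N)\to\Phi(1-z_\alpha).
\end{equation}

Let $\mathbf U$ and $\mathbf V$ be the data matrices, with $N$ rows. Put $S=\Id+\tau^2\mathbf U\mathbf U^\top$ and $a=\mathbf 1^\top S^{-1}\mathbf 1/N\le1$. Under $Q_0$ the columns of $\mathbf U$ are IID $\mathcal N(0,\Id)$, and given $\mathbf U$ the columns of $\mathbf V$ are IID $\mathcal N(0,S)$. Under $Q_1$ the same holds with $(t/N)\mathbf 1\mathbf 1^\top$ added to both covariances. Hence
\[
\log\frac{dQ_1}{dQ_0}=\sum_{j=1}^d\Big\{\frac{t_jx_j^2}{2(1+t_j)}-\frac12\log(1+t_j)\Big\}
=\sum_{j=1}^d\Big\{\frac{t_j(x_j^2-1)}{2(1+t_j)}-\frac{t_j^2}4\Big\}+o(1).
\]
For a column $y$ of $\mathbf U$, we have $t_j=t$ and $x_j=\mathbf 1^\top y/\sqrt N$. For a column $y$ of $\mathbf V$, we have $t_j=ta$ and $x_j=\mathbf 1^\top S^{-1}y/\sqrt{Na}$. Under $Q_0$ the $x_j$ are IID standard normal.

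As $\tau\to\infty$, $S^{-1}$ tends to the projection onto the orthogonal complement of the columns of $\mathbf U$. So under $Q_0$, $a$ tends to a $\mathrm{Beta}((N-q)/2,q/2)$ variable. Choose $\tau=\tau_N$ large enough that $a\to1-c$ in $Q_0$-probability. The log-likelihood ratio then converges in law under $Q_0$ to $\mathcal N(-b^2/2,b^2)$, where
\[
b^2=\gamma+(1-\gamma)(1-c)^2<1 .
\]
By the Neyman--Pearson lemma and Le Cam's third lemma, tests of asymptotic level $\alpha$ have limiting power at most $\Phi(b-z_\alpha)$. This contradicts \eqref{eq:contra}. \qed

\section{Proofs of Theorem~\ref{thm:shape} and Corollary~\ref{cor:reg}}
\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Let $w_b(\theta)=I_G^{-1/2}W_b(\theta)$ and $\xi_i=I_G^{-1/2}s_{\theta_G}(Z_i)$. Let $\widehat q$ be the $(\alpha K)$th largest of $\|w_b(\theta_G)\|$, $b\ge1$. We first show that $\widehat q^{\,2}/\chi^2_{d,\alpha}\to1$ in probability.

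Suppose that $d$ is constant. Two distinct nonconstant rows divide $D_2$ into four equal groups. So the law of $(w_b(\theta_G),w_{b'}(\theta_G))$ is the same for all such pairs, and it tends to $\mathcal N(0,\Id_{2d})$ by Lindeberg's theorem. By Chebyshev's inequality, the empirical distribution function of the $\|w_b(\theta_G)\|^2$ converges pointwise in probability to that of $\chi^2_d$. The claim follows.

Suppose that $d\to\infty$, and write
\[
\|w_b(\theta_G)\|^2=\frac1n\sum_{i\in D_2}\|\xi_i\|^2+\frac1n\sum_{i\ne j}H_b(i)H_b(j)\xi_i^\top\xi_j .
\]
The variables $\|\xi_i\|^2/d$ have mean one and are uniformly integrable by Lemma~\ref{lem:jensen}. So the first term is $d(1+o_P(1))$. The second has mean zero and variance at most $2d$. For each $\varepsilon>0$, the fraction of $b$ with $|\|w_b(\theta_G)\|^2/d-1|>\varepsilon$ is thus $o_P(1)$. The claim follows because $\chi^2_{d,\alpha}/d\to1$.

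Now put $y(\theta)=\sqrt N\|\theta-\theta^\circ\|_J$. The averages of $\xi_i$ over $D_2$ and over the full sample differ by a vector with mean squared norm $d(1/n-1/N)=o(d/N)$. Also $\sqrt N\|\theta-\theta_G\|_J\le y(\theta)+O_P(\sqrt d)$. We have
\[
W_0=\tfrac12\sqrt n\,(\bar s_{S_b^+}+\bar s_{S_b^-}),\qquad W_b=\tfrac12\sqrt n\,(\bar s_{S_b^+}-\bar s_{S_b^-}).
\]
By \eqref{eq:lin} and the assumption on $\widehat A$, uniformly in $\theta\in\Theta_0$,
\begin{align*}
\|W_0(\theta)\|_{\widehat A}&=y(\theta)+o_P(1)\big(y(\theta)+\sqrt d\big),\\
(\alpha K)\text{th largest of }\{\|W_b(\theta)\|_{\widehat A}\}_{b\ge1}&=\widehat q+o_P(1)\big(y(\theta)+\sqrt d\big).
\end{align*}
By \eqref{eq:polar}, $\theta\in\CI$ exactly when the first quantity is at most the second. Since $\chi^2_{d,\alpha}\asymp d$, both inclusions follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
The procedure is equivariant under invertible linear maps of $X$, so we may assume $V_G=\Id$. Then the eigenvalues of $I_G$ are bounded above and away from zero. Here constants may depend on the sub-Gaussian norms and on $c$. We use the following bound (Vershynin, 2012, Remark 5.40). If $x_1,\dots,x_m$ are IID with sub-Gaussian norm at most $L$, and $d+t\le m$, then with probability at least $1-2e^{-t}$,
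\begin{equation}\label{eq:cov}
\Big\|\frac1m\sum_{i\le m}x_ix_i^\top-\E x_1x_1^\top\Big\|_\op\le CL^2\sqrt{(d+t)/m}.
\end{equation}

The vector in the numerator of \eqref{eq:lin} is $(\Id-|S|^{-1}\sum_SX_iX_i^\top)(\theta-\theta_G)$. Apply \eqref{eq:cov} with $t=2\log N$, and take a union bound over the fewer than $2N$ half-samples. This proves \eqref{eq:lin} with $\Theta_0=\R^d$. The same inequality shows that the full-sample least squares estimator is an admissible $\theta^\circ$, and that $\|\widetilde\theta-\theta_G\|=O_P(\sqrt{d/N_1})=o_P(1)$.

Condition on $\widetilde\theta$ with $\|\widetilde\theta-\theta_G\|\le1$. The residual $e=Y-\widetilde\theta^\top X$ has bounded sub-Gaussian norm. By H\"older's inequality, $\|\E[e^2XX^\top]-I_G\|_\op\le C\|\widetilde\theta-\theta_G\|$. With probability tending to one, all residuals in the second half of $D_1$ are at most $T=C\sqrt{\log N}$ in absolute value. The vector $e1\{|e|\le T\}X$ has sub-Gaussian norm $O(\sqrt{\log N})$. By the Cauchy--Schwarz inequality, its second-moment matrix differs from $\E[e^2XX^\top]$ by $o(1)$. Apply \eqref{eq:cov} to this vector with $t\to\infty$ slowly. Since $d\log^2N=o(N_1)$, we obtain $\|\widehat A^{-1}-I_G\|_\op=o_P(1)$. Finally, \ref{B2} holds because the standardized projections of $X\epsilon$ have bounded fourth moments.
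\end{proof}

\section{Supporting Lemmas}
Fix a pair $(G,\theta)$ and write $\Lambda=\Lambda_{G,\theta}$.

\begin{lemma}\label{lem:jensen}
Let each coordinate of $\xi\in\R^q$ be of the form $\eta_t$, and let $y=\|\xi\|^2/q$. Then $\E[y\min\{1,\sqrt y/x\}]\le2\Lambda(x)$ for all $x>0$.
\end{lemma}
\begin{proof}
Let $g(y)=y^{3/2}/(x+\sqrt y)$. Then $g(y)\le y\min\{1,\sqrt y/x\}\le2g(y)$. With $v=\sqrt y$, we have $g'(y)=v(3x+2v)/\{2(x+v)^2\}$. The derivative of this expression in $v$ is $(3x^2+xv)/\{2(x+v)^3\}>0$, so $g$ is convex. Jensen's inequality gives $\E g(y)\le q^{-1}\sum_j\E g(\xi_j^2)\le\Lambda(x)$.
\end{proof}

Call $f$ a \emph{$B$-pattern function} if $f(x)=F(1\{L_1(x)\le0\},\dots,1\{L_B(x)\le0\})$ for affine functions $L_1,\dots,L_B$ and some $F:\{0,1\}^B\to[0,1]$. The next proof follows the inductive form of Lindeberg's method, as in Bolthausen (1982) and Bentkus (2003). It uses the following univariate bound (Katz, 1963; Chen and Shao, 2001). If $\eta$ has mean zero and variance one, the standardized sum of $m$ independent copies is within Kolmogorov distance $C\E[\eta^2\min\{1,|\eta|/\sqrt m\}]$ of $\mathcal N(0,1)$.

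\begin{lemma}\label{lem:be}
Let $Y$ be the sum of $m$ independent copies of $s_\theta(Z)$, and let $\widetilde Y$ be Gaussian with the same mean and covariance. For every $B$-pattern function $f$,
\[
|\E f(Y)-\E f(\widetilde Y)|\le CB^{5/2}\Lambda(\sqrt m).
\]
\end{lemma}
\begin{proof}
\emph{Reduction.} Let $a_b$ be the gradient of $L_b$. The variables $a_b^\top(s_\theta(Z)-\mu)$ span a subspace of $L^2(G)$ of dimension $q\le B$. The case $q=0$ is trivial. Otherwise, collect an orthonormal basis of this subspace in a vector $\xi\in\R^q$. Let $T_m$ be the sum of $m$ independent copies of $\xi$, and let $\Gamma_v\sim\mathcal N(0,v\Id_q)$. Summands written together below are independent. The $L_b(Y)$ are affine functions of $T_m$, and the same functions of $\Gamma_m$ have the joint law of the $L_b(\widetilde Y)$.

Put $\beta(x)=\E[\|\xi\|^2\min\{1,\|\xi\|/x\}]$ and $\beta_m=\beta(\sqrt m)$. Let $\delta_m$ be the supremum of $|\E f(T_m)-\E f(\Gamma_m)|$ over $B$-pattern functions on $\R^q$. By Lemma~\ref{lem:jensen}, $\beta(x)\le2q^{3/2}\Lambda(x)$. It therefore suffices to prove that $\delta_m\le C_0B\beta_m$ for a universal $C_0$.

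\emph{One replacement.} The definition of $\beta$ gives $\beta(\sqrt v)\le\beta_m\max\{1,\sqrt{m/v}\}$. Since $\E[\|\xi\|^21\{\|\xi\|^2\ge q/2\}]\ge q/2$, we also have
\[
\beta(x)\ge(q/2)\min\{1,\sqrt{q/2}/x\}.
\]
Consequently $m\beta_m^2\ge1/8$, and $\E[\|\Gamma_1\|^2\min\{1,\|\Gamma_1\|/x\}]\le C\beta(x)$.

For bounded measurable $h$, the second and third derivatives of $x\mapsto\E h(x+\Gamma_v)$ along a unit vector are at most $C\|h\|_\infty v^{-1}$ and $C\|h\|_\infty v^{-3/2}$ in absolute value. The first two moments of $\xi$ and $\Gamma_1$ agree, so Taylor's theorem gives
\begin{equation}\label{eq:step}
|\E h(\xi+\Gamma_v)-\E h(\Gamma_{v+1})|\le C\|h\|_\infty\,\beta(\sqrt v)/v .
\end{equation}

\emph{Smoothing.} We argue by induction on $m$. Let $c\ge3$ be a constant chosen below, and take $C_0\ge c$. If $c\beta_m>1$, the claim is trivial. This covers $m=1$. Otherwise $k=c^2\beta_m^2m$ lies in $[1,m]$.

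Write the zero set of each nonconstant $L_b$ as $\{x:u_b^\top x=c_b\}$ with $\|u_b\|=1$. If $f(x+y)\ne f(x)$, then $|u_b^\top x-c_b|\le|u_b^\top y|$ for some $b$. The univariate bound gives $\PP(|u_b^\top T_m-c_b|\le a)\le a/\sqrt m+C\beta_m$ for all $a\ge0$, and the same holds for $\Gamma_m$. Hence
\begin{equation}\label{eq:smooth}
|\E f(T_m+\Gamma_k)-\E f(T_m)|+|\E f(\Gamma_{m+k})-\E f(\Gamma_m)|\le CBc\beta_m .
\end{equation}

\emph{Telescoping.} We have $\E f(T_m+\Gamma_k)-\E f(\Gamma_{m+k})=\sum_{j=0}^{m-1}e_j$, where $l=m-1-j$ and
\[
e_j=\E f(T_l+\xi+\Gamma_{k+j})-\E f(T_l+\Gamma_{k+j+1}).
\]
If $l<m/2$, then $k+j\ge m/2$. Applying \eqref{eq:step} to $h(x)=\E f(x+T_l)$ gives $|e_j|\le C\beta_m/m$.

If $l\ge m/2$, write $\E f(x+T_l)=h_l(x)+\E f(x+\Gamma_l)$. Translates of pattern functions are pattern functions, so $\|h_l\|_\infty\le\delta_l$. Apply \eqref{eq:step} to $h_l$ with $v=k+j\le2m$, and to $f$ with $v=k+m-1\ge m$. This gives
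\[
|e_j|\le C\delta_l\beta_m\sqrt m\,(k+j)^{-3/2}+C\beta_m/m .
\]
Now $\sum_{j\ge0}(k+j)^{-3/2}\le3k^{-1/2}=3/(c\beta_m\sqrt m)$. Summing over $j$ and adding \eqref{eq:smooth}, we find a universal $C_1$, independent of $c$, such that
\[
\delta_m\le C_1Bc\beta_m+\frac{C_1}c\max_{m/2\le l<m}\delta_l .
\]
By the induction hypothesis, the maximum is at most $\sqrt2\,C_0B\beta_m$. The choices $c=\max\{3,2\sqrt2C_1\}$ and $C_0=c\max\{1,2C_1\}$ complete the induction.
\end{proof}

\section{On the Remainder in the Bias Correction}\label{S:gap}
Let $p_\theta$ be the Poisson distribution with mean $e^\theta$, and let $G$ be Poisson with mean one. Then $\theta_G=0$ and $I_G=V_G=1$. Take $\widehat V=1$ and the deterministic initial estimator $\widehat\theta_1=h=-n^{-1/5}$.

The log-likelihood ratio is $hZ-(e^h-1)$, and $Z$ has all exponential moments. In the notation of Takatsu (2025), Taylor expansion shows that (A1)--(A6) hold with $\delta_n=2n^{-1/5}$, $p=4$, $L_{n,G}=O(1)$, $\phi_G(\delta)=O(\delta^4)$, $\omega_G(\delta)=O(\delta^3)$ and $\nu_{G,4}(\delta)=O(\delta)$. Assumption (A7) holds because $\widehat V=V_G$.

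Let $\bar Z$ and $\widehat\sigma_Z^2$ be the sample mean and variance on $D_2$. The set \eqref{eq:bc} excludes $0$ exactly when
\[
-\sqrt n(\bar Z-1)-\frac{\sqrt n}{|h|}\Big(e^h-1-h-\frac{h^2}2\Big)>z_\alpha\widehat\sigma_Z .
\]
The left side is $O_P(1)+(1+o(1))n^{1/10}/6$ and the right side is $O_P(1)$. So the coverage tends to zero.

The discrepancy traces to Lemma~8 of that paper, which bounds $\sup_{t_1,t_2}|\Phi(t_1+qt_2)-\Phi(t_1+t_2)|$ by a multiple of $|q-1|$. This supremum equals one for every $q\ne1$, as is seen by taking $t_1=-(1+q)t_2/2$ and $t_2\to\infty$. None of our proofs relies on a result of that paper.

\end{document}
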